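\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\loss}{E_{\text{0-1}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Rk}{\mathcal{R}_k}
\newcommand{\one}{\mathbf{1}}

\title{An optimal bound for complete cells:\\ a proof of Roudneff's conjecture via the 0-1 loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of cells of a hyperplane arrangement in general position has been known since the nineteenth century, and through Cover's theorem it determines the capacity of a linear classifier. Much less is known about cells of a given shape. A cell is \emph{complete} if it has a facet on every hyperplane. Roudneff conjectured in 1991 that an arrangement of $N\ge 2D+1\ge5$ pseudohyperplanes in projective $D$-space has at most $\sum_{i=0}^{D-2}\binom{N-1}{i}$ complete cells. To our knowledge, this bound had been proved only for $D\le4$ and for special families of arrangements.

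We prove the conjecture in every dimension. More generally, for $D\ge 2k\ge2$ and $N\ge2(D-k)+3$, an oriented matroid of rank $D+1$ on $N$ elements has at most $2\sum_{i=0}^{D-2k}\binom{N-1}{i}$ reorientations that are $k$-neighborly. Both the bound and the threshold on $N$ are best possible. The proof scores every face of the arrangement by its 0-1 loss, as He and Little do for vertices in exact linear classification. Alternating sums of these scores give polynomial identities on the complete cells, and Cover's formula, read modulo two, shows that enough of the identities are independent.

As a consequence we obtain a sharp version of Cover's theorem with errors. On $N\le2(D+k)+1$ points in general position in $\mathbb{R}^D$, allowing $k$ misclassifications is worth at least $2k$ additional dimensions.
\end{abstract}

\section{Introduction}

The labels given to a classifier are rarely all correct. It is therefore natural to ask whether a linearly separable dataset stays separable when any one label, or any $k$ labels, are changed. We call such a labelling \emph{$k$-robust}. For $k=0$, the function counting theorem of \citet{cover} says that $N$ points in general position in $\mathbb{R}^D$ have exactly
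\begin{equation}
\Cover(N,D+1)=2\sum_{i=0}^{D}\binom{N-1}{i}
\end{equation}
separable labellings. For $k\ge1$ the number of robust labellings depends on the points, and finding its maximum is an old problem in discrete geometry.

Under point-hyperplane duality, a pair of opposite separable labellings is a cell of an arrangement of $N$ hyperplanes in projective space $\mathbb{P}^D$. The labellings are 1-robust exactly when the cell is \emph{complete}, meaning that it has a facet on each of the $N$ hyperplanes. Whether complete cells must exist is the dual form of McMullen's problem \citep{larman}. \citet{roudneff} asked how many there can be. He conjectured that every arrangement of $N\ge2D+1\ge5$ pseudohyperplanes in $\mathbb{P}^D$ has at most
\begin{equation}\label{eq:roudneff}
\sum_{i=0}^{D-2}\binom{N-1}{i}
\end{equation}
complete cells, a number reached by the cyclic arrangement.

Progress has come one dimension at a time. The case $D=2$ is elementary, and Roudneff reduced each further dimension to the case $N=2D+1$. \citet{ramirez} proved the conjecture for $D=3$, and \citet{dimfour} proved it for $D=4$ by computer. \citet{lawrence} proved it for arrangements arising from Lawrence oriented matroids. \citet{kneighborly} extended the problem to $k$-robust labellings, which they call $k$-neighborly reorientations, and conjectured that the cyclic arrangement is again extremal. They reduced this to a finite problem for each $D$ and $k$, and settled $D=2k$ and $(D,k)=(5,2)$. Further special cases and an asymptotic form are due to \citet{newresults}.

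Our starting point is a different problem. \citet{helittle} minimize the 0-1 loss of a linear classifier by relating Cover's count of cells to the bounded cells and to the $\binom ND$ vertices of the dual arrangement. They evaluate the loss at vertices, without charging for points on the decision boundary, and use the resulting symmetry between the two orientations of a boundary. The same counts are hidden in \eqref{eq:roudneff}, because
\[
\tfrac12\Cover(N,D+1)-\sum_{i=0}^{D-2}\binom{N-1}{i}=\binom ND .
\]
In general position, a cell is incomplete precisely when it becomes bounded after one of the hyperplanes is sent to infinity. So Roudneff's conjecture asks:
\begin{quote}
\emph{When $N\ge2D+1$, does an arrangement in general position have at least as many incomplete cells as vertices?}
\end{quote}
Each of the $N$ choices of a hyperplane at infinity gives $\binom{N-2}{D}$ bounded cells, and a cell arises at most $N-D-1$ times. This double count yields only $\frac{N-D}{N-1}\binom ND$ incomplete cells, about half of what is needed at $N=2D+1$. We replace it by an algebraic argument, which attaches one independent polynomial identity to each $D$-combination of hyperplanes. Our contributions are the following.
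\begin{itemize}
\item \textbf{A proof of Roudneff's conjecture}: The bound \eqref{eq:roudneff} holds in every dimension, for hyperplanes and pseudohyperplanes, with no general position assumption (Corollary~\ref{cor:roudneff}).
\item \textbf{The exact maximum for every $k$}: For $D\ge2k$ and $N\ge2(D-k)+3$, the largest possible number of $k$-robust labellings is $\Cover(N,D+1-2k)$ (Theorem~\ref{thm:main}). This proves the conjecture of \citet{kneighborly} in that range. The formula fails at $N=2(D-k)+2$.
\item \textbf{An algebraic reason for the bound}: Up to sign, the robust labellings have linearly independent images under the Veronese embedding of degree $D-2k$ (Theorem~\ref{thm:veronese}).
\item \textbf{Cover's theorem with errors}: For $N\le2(D+k)+1$ points in general position, we find the least possible number of labellings with optimal 0-1 loss at most $k$ (Corollary~\ref{cor:errors}).
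\end{itemize}

Section~\ref{sec:theory} develops the theory. Section~\ref{sec:examples} works through a small case and shows that the results are sharp. Section~\ref{sec:summary} discusses what remains open. The proofs of the results in Section~\ref{sec:theory} are in Appendix~\ref{app:proofs}.

\section{Theory}\label{sec:theory}

\subsection{Problem definition}

Let $\Nn=\{1,\dots,N\}$. A \emph{labelling} is a vector $\ell\in\{-1,1\}^{\Nn}$, and a \emph{sign vector} is a vector $X\in\{-1,0,1\}^{\Nn}$. We write $Z(X)=\{i:X_i=0\}$. Data points $x_1,\dots,x_N\in\mathbb{R}^D$, with homogeneous coordinates $\bar x_i=(x_i,1)$, determine the sign vectors
\begin{equation}\label{eq:covectors}
\bigl(\operatorname{sign}(w^T\bar x_1),\dots,\operatorname{sign}(w^T\bar x_N)\bigr),\qquad w\in\mathbb{R}^{D+1}.
\end{equation}
If the points affinely span $\mathbb{R}^D$, these are the \emph{covectors} of an oriented matroid of rank $D+1$.

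We work with an arbitrary oriented matroid $\M$ on $\Nn$ without loops. A \emph{face} is a nonzero covector, and a \emph{tope} is a covector with no zeros. In \eqref{eq:covectors}, the topes are the separable labellings. A reader interested only in straight hyperplanes may take \eqref{eq:covectors} as the definition throughout, with arbitrary nonzero vectors $\bar x_i$ spanning $\mathbb{R}^{D+1}$.

\begin{defn}
\emph{Robust labellings}. A labelling $\ell$ is \emph{$k$-robust} if every labelling that differs from $\ell$ in at most $k$ coordinates is a tope. The set of $k$-robust labellings is denoted by $\Rk(\M)$.
\end{defn}

A labelling is a tope exactly when it agrees with no signed circuit on the whole support of that circuit. Hence $\ell$ is $k$-robust exactly when, after reorientation by $\ell$, every circuit has more than $k$ positive and more than $k$ negative elements. This is the definition of a $k$-neighborly reorientation.

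By the topological representation theorem \citep[Chapter 5]{om}, an arrangement of $N$ distinct pseudohyperplanes in $\mathbb{P}^D$ with no common point corresponds to an oriented matroid $\M$ of rank $D+1$. Its cells are the pairs $\pm\ell$ of topes. A cell has a facet on the $i$th pseudohyperplane exactly when changing $\ell_i$ gives another tope. The number of complete cells is therefore $|\mathcal{R}_1(\M)|/2$, and our problem is to maximize $|\Rk(\M)|$.

\subsection{Arrangements in general position}

An oriented matroid of rank $r$ is \emph{uniform} if every $r$ elements form a basis. For data points this is general position. We use the following standard properties \citep[Chapters 3 and 4]{om}.

\begin{fact}\label{fact:uniform}
Let $\M$ be uniform of rank $r\ge1$ on $n\ge r$ elements.
\begin{enumerate}
\item[(a)] The negative of a face is a face. A face has at most $r-1$ zeros. If $n=r$, every nonzero sign vector is a face.
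\item[(b)] Replacing a zero of a face by either sign gives a face. If two faces differ in just one coordinate, where they have opposite signs, then setting that coordinate to zero gives a covector.
\item[(c)] For $|S|\ge r$, the restrictions of the covectors to $S$ are the covectors of a uniform oriented matroid $\M|S$ of rank $r$. For $|I|<r$, the covectors that vanish on $I$, with those coordinates removed, are the covectors of a uniform oriented matroid $\M/I$ of rank $r-|I|$.
\item[(d)] The number of topes is $\Cover(n,r)=2\sum_{i=0}^{r-1}\binom{n-1}{i}$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:perturb}
For every oriented matroid $\M$ there is a uniform oriented matroid $\M'$, of the same rank and on the same elements, such that every tope of $\M$ is a tope of $\M'$.
\end{fact}

For vectors, Fact~\ref{fact:perturb} follows from a small generic perturbation. In general it holds because every oriented matroid is a weak map image of a uniform one of the same rank \citep[Section 7.7]{om}. Since $\Rk(\M)\subseteq\Rk(\M')$, it suffices to treat the uniform case.

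\subsection{The 0-1 loss on faces}

\begin{defn}
\emph{Loss of a face}. The 0-1 loss of a face $X$ against a labelling $\ell$ is
\[
\loss(X,\ell)=\bigl|\{i:X_i=-\ell_i\}\bigr| .
\]
\end{defn}

Zeros are not charged, so
\begin{equation}\label{eq:fusion}
\loss(-X,\ell)=N-|Z(X)|-\loss(X,\ell).
\end{equation}
For vertices, where $|Z(X)|=D$, this is the symmetry fusion theorem of \citet{helittle}. They minimize the loss over vertices. We sum over faces of all dimensions, where Euler's relation gives a closed form.

\begin{lemma}\label{lem:euler}
Let $\M$ be uniform of rank $r\ge1$ on $n\ge r$ elements, and let $\ell$ be a tope. Then
\[
\sum_{X\text{ a face}}(-1)^{|Z(X)|}\,t^{\loss(X,\ell)}=t^n+(-1)^{r-1}.
\]
\end{lemma}

Identities of this kind are familiar from the Dehn--Sommerville relations for levels in arrangements \citep{mulmuley,linhart}, and we claim no novelty for Lemma~\ref{lem:euler}. We use it at $t=-1$, where each term is a \emph{monomial in the labels}. Write $\ell^U=\prod_{i\in U}\ell_i$. For $\M$ uniform of rank $D+1$, a set $S\subseteq\Nn$ with $|S|\ge D+2$, and $U\subseteq S$, define
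\begin{equation}\label{eq:a}
a_U^S=\frac12\sum_{\substack{X\text{ a face of }\M|S\\ Z(X)=U}}\ \prod_{i\in S\setminus U}X_i .
\end{equation}
These coefficients depend on the arrangement but not on any labelling.

\begin{theorem}[Loss parity theorem]\label{thm:parity}
Let $\M$ be uniform of rank $D+1$ and let $0\le k\le D$. Let $S\subseteq\Nn$ satisfy $|S|\ge D+2$ and $|S|\equiv D\pmod2$. Then each $a_U^S$ is an integer, and it is zero unless $|U|\le D$ and $|U|\equiv D\pmod 2$. Moreover, for every $\ell\in\Rk(\M)$ and every $I\subseteq S$ with $|I|\le k$,
\begin{equation}\label{eq:parity}
\sum_{U:\ I\subseteq U\subseteq S}a_U^S\,\ell^U=\ell^S .
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:parity} is the same for all $I$. Combining different sets $I$ therefore cancels it, and leaves relations of low degree.

\subsection{The Veronese embedding of the labellings}\label{sec:veronese}

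\citet{helittle} apply the Veronese embedding to the data points. We apply it to the labellings. Since $\ell_i^2=1$, the distinct monomials of degree $K$ in the labels give the map
\[
\rho_K(\ell)=\bigl(\ell^U\bigr)_{|U|\le K,\ |U|\equiv K\ (\mathrm{mod}\ 2)} .
\]
By Pascal's rule, its number of coordinates is
\begin{equation}\label{eq:dimension}
\binom NK+\binom N{K-2}+\cdots=\sum_{i=0}^{K}\binom{N-1}{i}=\tfrac12\Cover(N,K+1).
\end{equation}
Bounding a set of labellings by lowering the degree of the polynomials on it is the method behind the algebraic proofs of the Sauer--Shelah lemma \citep{franklpach,smolensky}. The degree filtration on the cells of an arrangement goes back to \citet{vg}. Our task is to show that $k$-robustness lowers the degree by $2k$.

In the next definition and two lemmas, $\M$ is uniform of rank $D+1$, and
\[
k\ge1,\qquad D\ge2k,\qquad N\ge D+2,\qquad m=D-2k+2 .
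\]

\begin{defn}
\emph{Leading coefficients}. Let $\mathcal{P}$ be the real span of the coordinates of $\rho_{m-2}$, regarded as functions on $\Rk(\M)$. Let $\Lambda$ be the additive group of integer vectors $(b_U)$, indexed by the $m$-subsets of $\Nn$, for which the function $\sum_Ub_U\ell^U$ on $\Rk(\M)$ belongs to $\mathcal{P}$. Let $\bar\Lambda$ be the vector space over $\mathbb{F}_2$ obtained by reducing the entries of these vectors modulo two. For $S\subseteq\Nn$, let $\one_S$ be the vector over $\mathbb{F}_2$ whose entry at $U$ is $1$ if $U\subseteq S$ and $0$ otherwise.
\end{defn}

The coefficients \eqref{eq:a} depend on the arrangement in a complicated way. Their parities depend only on the number of terms in the sum, and Cover's formula gives that number.

\begin{lemma}\label{lem:odd}
Let $j\ge2k$ be even, and suppose that $\binom{j-2}{2k-2}$ is odd. If $S\subseteq\Nn$ and $|S|=m+j$, then $\one_S\in\bar\Lambda$, and $\one_{S\setminus\{e\}}\in\bar\Lambda$ for every $e\in S$.
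\end{lemma}

These special sizes generate all the others.

\begin{lemma}\label{lem:all}
For every $S\subseteq\Nn$ with $|S|\ge D+1$, we have $\one_S\in\bar\Lambda$.
\end{lemma}

Inclusion-exclusion expresses the unit vector at $U$ through the vectors $\one_{\Nn\setminus I}$ with $I\subseteq U$. Lemma~\ref{lem:all} supplies all of these once $N-m\ge D+1$. For $k=1$, this is exactly Roudneff's condition $N\ge2D+1$.

\begin{theorem}[Veronese independence theorem]\label{thm:veronese}
Let $k\ge1$, $D\ge2k$ and $N\ge2(D-k)+3$. Let $\M$ be any oriented matroid of rank $D+1$ on $N$ elements. Choose one labelling $\ell$ from each pair $\pm\ell$ in $\Rk(\M)$. Then the vectors $\rho_{D-2k}(\ell)$ are linearly independent over $\mathbb{R}$.
\end{theorem}

\subsection{Counting complete cells and robust labellings}

Comparing Theorem~\ref{thm:veronese} with \eqref{eq:dimension} gives the main result.

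\begin{theorem}[Robust function counting theorem]\label{thm:main}
Let $k\ge1$, $D\ge2k$ and $N\ge2(D-k)+3$. Every oriented matroid $\M$ of rank $D+1$ on $N$ elements satisfies
\[
|\Rk(\M)|\le\Cover(N,D+1-2k)=2\sum_{i=0}^{D-2k}\binom{N-1}{i}.
\]
Equality holds for $N$ points on the moment curve in $\mathbb{R}^D$.
\end{theorem}

\begin{cor}[Roudneff's conjecture]\label{cor:roudneff}
Every arrangement of $N\ge2D+1\ge5$ pseudohyperplanes in $\mathbb{P}^D$ has at most $\sum_{i=0}^{D-2}\binom{N-1}{i}$ complete cells.
\end{cor}

Gale duality exchanges separable and non-separable labellings. It turns Theorem~\ref{thm:main} into a statement about the optimal value of the 0-1 loss classification problem.

\begin{cor}[Function counting with errors]\label{cor:errors}
Let $k\ge1$, and take $N\le2(D+k)+1$ points in general position in $\mathbb{R}^D$. At least $\Cover(N,D+1+2k)$ of their labellings can be classified by an affine hyperplane with at most $k$ errors. Equality holds for points on the moment curve.
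\end{cor}

Below Roudneff's threshold, the same relations still give a bound.

\begin{theorem}[Small arrangements]\label{thm:small}
If $D+2\le N\le2D$, every arrangement of $N$ pseudohyperplanes in $\mathbb{P}^D$ has at most
\[
\sum_{i=0}^{D-2}\binom{N-1}{i}+\binom ND-\binom N{D+1}
\]
complete cells.
\end{theorem}

\section{Examples and sharpness}\label{sec:examples}

\paragraph{Four points in the plane}
Take the vertices $1,2,3,4$ of a convex quadrilateral, in order, with $k=1$ and $S=\Nn$. Then $a_U^S$ is $1$ for the four sides, and $-1$ for the two diagonals and for $U=\emptyset$. The cases $I=\emptyset$ and $I=\{1\}$ of \eqref{eq:parity} read
\begin{align*}
\ell_1\ell_2+\ell_2\ell_3+\ell_3\ell_4+\ell_1\ell_4-\ell_1\ell_3-\ell_2\ell_4-1&=\ell_1\ell_2\ell_3\ell_4,\\
\ell_1\ell_2+\ell_1\ell_4-\ell_1\ell_3&=\ell_1\ell_2\ell_3\ell_4 .
\end{align*}
Their difference is $\ell_2\ell_3+\ell_3\ell_4-\ell_2\ell_4=1$. This can be checked on the robust labellings, which are $\pm(1,1,1,1)$, $\pm(1,1,-1,-1)$ and $\pm(1,-1,-1,1)$. Its leading coefficients reduce to $\one_{\{2,3,4\}}$.

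The sum of the four relations of this type has even coefficients, and halving it gives $\one_{\{1,2,3,4\}}$. With five points, the relations on all triples and quadruples force every product $\ell_i\ell_j$ to be constant on the robust labellings. So there is at most one complete cell.

\paragraph{The moment curve}
Take the points $(t_i,t_i^2,\dots,t_i^D)$ with $t_1<\dots<t_N$. Their dual is the cyclic arrangement. The topes are the sign patterns of polynomials of degree at most $D$, which are the labellings with at most $D$ sign changes. Changing one label adds at most two sign changes. Hence all $\Cover(N,D+1-2k)$ labellings with at most $D-2k$ sign changes are $k$-robust, and the bound in Theorem~\ref{thm:main} is attained. Table~\ref{tab:values} lists the first critical cases for $k=1$.

\begin{table}[h]
\centering
\caption{The critical case $N=2D+1$. Cells and vertices are counted in $\mathbb{P}^D$, in general position.}\label{tab:values}
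\medskip
\begin{tabular}{rrrrrl}
\toprule
$D$&$N$&cells&vertices&most complete cells&upper bound\\
\midrule
2&5&11&10&1&elementary\\
3&7&42&35&7&\citet{ramirez}\\
4&9&163&126&37&\citet{dimfour}\\
5&11&638&462&176&Corollary~\ref{cor:roudneff}\\
6&13&2510&1716&794&Corollary~\ref{cor:roudneff}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The threshold on $N$}
Let $N=2(D-k)+2$ and $m=D-2k+2$. On the moment curve, take a labelling made of $m$ constant blocks of alternating sign, one of length $2k$ and the others of length two. It has $D-2k+1$ sign changes, so it was not counted above.

After $f$ label changes within a block, that block has at most $2f+1$ constant runs. Equality requires $f=0$ in a block of length two, and $f\le k-1$ in a block of length $2k$. With at most $k$ changes in total, the labelling therefore has at most $m+2k-1=D+1$ runs, and remains a tope. So it is $k$-robust, and the bound of Theorem~\ref{thm:main} fails for this $N$.

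\section{Summary, discussion and future work}\label{sec:summary}

We have proved Roudneff's conjecture, and determined the maximum number of $k$-robust labellings whenever $D\ge2k$ and $N\ge2(D-k)+3$. The parity of the 0-1 loss, summed over faces, gives polynomial relations on the robust labellings. Modulo two, the leading coefficients of these relations are the same for every arrangement in general position. This is why no case analysis is needed, and why pseudohyperplanes cause no additional difficulty.

The method does not determine the maximum below the threshold. For $N<2(D-k)+3$, the cyclic arrangement is still expected to be extremal \citep{lawrence,kneighborly}, and we have not proved this. For $k=1$, the bound of Theorem~\ref{thm:small} is in general larger than the cyclic value. A proof for all $N$ would show that the moment curve minimizes the number of labellings with at most $k$ errors for every sample size. It would also be interesting to classify the arrangements that attain equality in Theorem~\ref{thm:main}.

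\begin{thebibliography}{99}
\bibitem[Bj\"orner et~al.(1999)]{om}
A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White and G.~M. Ziegler. \emph{Oriented Matroids}. Second edition, Cambridge University Press, 1999.

\bibitem[Cover(1965)]{cover}
T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, EC-14, 1965.

\bibitem[Frankl(1990)]{frankl}
P.~Frankl. Intersection theorems and mod $p$ rank of inclusion matrices. \emph{Journal of Combinatorial Theory, Series A}, 54, 1990.

\bibitem[Frankl and Pach(1983)]{franklpach}
P.~Frankl and J.~Pach. On the number of sets in a null $t$-design. \emph{European Journal of Combinatorics}, 4, 1983.

\bibitem[He and Little(2023)]{helittle}
X.~He and M.~A. Little. An efficient, provably optimal algorithm for the 0-1 loss linear classification problem. arXiv:2306.12344, 2023.

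\bibitem[Hern\'andez-Ortiz et~al.(2023)]{dimfour}
R.~Hern\'andez-Ortiz, K.~Knauer, L.~P. Montejano and M.~Scheucher. Roudneff's conjecture in dimension 4. arXiv preprint, 2023.

\bibitem[Hern\'andez-Ortiz et~al.(2024)]{kneighborly}
R.~Hern\'andez-Ortiz, K.~Knauer and L.~P. Montejano. On $k$-neighborly reorientations of oriented matroids. \emph{European Journal of Combinatorics}, 2024.

\bibitem[Hern\'andez-Ortiz and Montejano(preprint)]{newresults}
R.~Hern\'andez-Ortiz and L.~P. Montejano. New results on $k$-Roudneff's conjecture. arXiv preprint.

\bibitem[Larman(1972)]{larman}
D.~G. Larman. On sets projectively equivalent to the vertices of a convex polytope. \emph{Bulletin of the London Mathematical Society}, 4, 1972.

\bibitem[Linhart et~al.(2000)]{linhart}
J.~Linhart, Y.~Yang and M.~Philipp. Arrangements of hemispheres and halfspaces. \emph{Discrete Mathematics}, 223, 2000.

\bibitem[Montejano and Ram\'irez Alfons\'in(2015)]{lawrence}
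L.~P. Montejano and J.~L. Ram\'irez Alfons\'in. Roudneff's conjecture for Lawrence oriented matroids. \emph{Electronic Journal of Combinatorics}, 22(2), 2015.

\bibitem[Mulmuley(1993)]{mulmuley}
K.~Mulmuley. A generalization of Dehn--Sommerville relations to simple stratified spaces. \emph{Discrete \& Computational Geometry}, 9, 1993.

\bibitem[Ram\'irez Alfons\'in(1999)]{ramirez}
J.~L. Ram\'irez Alfons\'in. Cyclic arrangements and Roudneff's conjecture in the space. \emph{Information Processing Letters}, 71, 1999.

\bibitem[Roudneff(1991)]{roudneff}
J.-P. Roudneff. Cells with many facets in arrangements of hyperplanes. \emph{Discrete Mathematics}, 98, 1991.

\bibitem[Smolensky(1997)]{smolensky}
R.~Smolensky. Well-known bound for the VC-dimension made easy. \emph{Computational Complexity}, 6, 1997.

\bibitem[Varchenko and Gelfand(1987)]{vg}
A.~N. Varchenko and I.~M. Gelfand. Heaviside functions of a configuration of hyperplanes. \emph{Functional Analysis and Its Applications}, 21, 1987.
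\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We write $[\,\cdot\,]$ for the number that is $1$ if the enclosed statement is true and $0$ otherwise.

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
For a set $A$ of elements, let
\[
\chi_A(\M)=\sum_{\substack{X\text{ a face}\\ X_i=-\ell_i\text{ for all }i\in A}}(-1)^{|Z(X)|}.
\]
We claim that $\chi_A(\M)=1$ for $A\ne\emptyset$, and that $\chi_\emptyset(\M)=1+(-1)^{r-1}$.

Suppose that $n>r$ and $e\notin A$, and delete $e$. A face has at most $r-1$ zeros, so its restriction to the other $n-1\ge r$ elements is nonzero. Thus faces restrict to faces. By Fact~\ref{fact:uniform}(b), the set of values at $e$ with which a given face of the deletion extends to a face of $\M$ is $\{1\}$, $\{-1\}$ or $\{-1,0,1\}$. In each case the sum of $(-1)^{[X_e=0]}$ over the extensions is $1$. So deleting $e$ does not change $\chi_A$. The restriction of $\ell$ is still a tope.

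Repeating this step, we may assume that $A$ is the whole ground set or that $n=r$. In the first case the only term is the tope $-\ell$, and $\chi_A=1$. In the second case all nonzero sign vectors are faces. Summing independently over the coordinates outside $A$ gives $(1+1-1)^{r-|A|}=1$. When $A=\emptyset$, we must remove the contribution $(-1)^r$ of the zero vector. This proves the claim.

By the binomial theorem, $t^{\loss(X,\ell)}$ is the sum of $(t-1)^{|A|}$ over all sets $A$ on which $X$ equals $-\ell$. The sum in the lemma is therefore
\[
\sum_A(t-1)^{|A|}\chi_A(\M)=t^n+(-1)^{r-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Faces of $\M|S$ have at most $D$ zeros, so $a_U^S=0$ for $|U|>D$. Pair each face $X$ in \eqref{eq:a} with $-X$. Their products differ by the factor $(-1)^{|S|-|U|}$, which is \eqref{eq:fusion} on $S$ read modulo two. If $|U|\not\equiv D\pmod2$, the two terms cancel. Otherwise they are equal, and $a_U^S$ is a sum of one term $\pm1$ for each pair. This proves the first assertion.

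Let $\ell\in\Rk(\M)$ and $I\subseteq S$ with $|I|\le k$. Every labelling of $S$ that agrees with $\ell$ on $S\setminus I$ is a tope of $\M|S$. By Fact~\ref{fact:uniform}(b) and induction on the number of zeros, every sign vector on $S$ that agrees with $\ell$ on $S\setminus I$ is a face of $\M|S$. In particular, the restriction of $\ell$ to $S\setminus I$ is a tope of $(\M|S)/I$. This oriented matroid is uniform of rank $D+1-|I|\ge1$ on $|S|-|I|$ elements. Lemma~\ref{lem:euler} at $t=-1$ gives
\[
\sum_{\substack{X\text{ a face of }\M|S\\ Z(X)\supseteq I}}(-1)^{|Z(X)|-|I|}(-1)^{\loss(X,\ell|_S)}
=(-1)^{|S|-|I|}+(-1)^{D-|I|}=2(-1)^{D-|I|}.
\]
If $Z(X)=U$, then
\[
(-1)^{\loss(X,\ell|_S)}=\prod_{i\in S\setminus U}X_i\ell_i=\ell^S\,\ell^U\prod_{i\in S\setminus U}X_i .
\]
Grouping the faces by their zero sets, we obtain
\[
\ell^S\sum_{U:\ I\subseteq U\subseteq S}(-1)^{|U|}a_U^S\,\ell^U=(-1)^D .
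\]
Every nonzero term has $(-1)^{|U|}=(-1)^D$, and $(\ell^S)^2=1$. This gives \eqref{eq:parity}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:odd}]
We have $|S|=m+j\ge D+2$ and $|S|\equiv D\pmod2$, so Theorem~\ref{thm:parity} applies.

First we show that $a_U^S$ is odd for every $m$-subset $U$ of $S$. The faces of $\M|S$ with zero set $U$ correspond to the topes of $(\M|S)/U$, which is uniform of rank $D+1-m=2k-1$ on $j$ elements. Hence $a_U^S$ is a sum of $\frac12\Cover(j,2k-1)$ terms $\pm1$, and
\[
a_U^S\equiv\sum_{i=0}^{2k-2}\binom{j-1}{i}
=\sum_{i=0}^{2k-2}\left(\binom{j-2}{i}+\binom{j-2}{i-1}\right)
\equiv\binom{j-2}{2k-2}\equiv1\pmod2 .
\]

Next let $g(U)$ be any real polynomial of degree at most $k$ in the indicators $[i\in U]$, $i\in S$. It can be written as $g(U)=\sum_{|I|\le k}\gamma_I[I\subseteq U]$, and then $g(S)=\sum_I\gamma_I$. Multiplying \eqref{eq:parity} by $\gamma_I$ and summing over $I$ gives
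\begin{equation}\label{eq:weighted}
\sum_{U\subseteq S}g(U)\,a_U^S\,\ell^U=g(S)\,\ell^S\qquad\text{for all }\ell\in\Rk(\M).
\end{equation}
Put $\pi(u)=\prod_{i=1}^{k-1}(u-m-2i)$, with $\pi=1$ if $k=1$. This polynomial has degree $k-1$, its roots are $m+2,m+4,\dots,D$, and $\pi(m)\ne0$. Apply \eqref{eq:weighted} to
\[
g_1(U)=\frac{|S|-|U|}{j}\cdot\frac{\pi(|U|)}{\pi(m)}
\qquad\text{and}\qquad
g_2(U)=\bigl(1-[e\in U]\bigr)\frac{\pi(|U|)}{\pi(m)} .
\]
Both have degree at most $k$ and vanish at $U=S$, so the right-hand side is zero. On the left, each term with $|U|>m$ vanishes, because $a_U^S=0$ or $\pi(|U|)=0$. The nonzero terms with $|U|<m$ have $|U|\equiv m\pmod2$, so they belong to $\mathcal{P}$. For $|U|=m$, we have $g_1(U)=1$ and $g_2(U)=[e\notin U]$. Therefore both
\[
\sum_{U\subseteq S,\ |U|=m}a_U^S\,\ell^U
\qquad\text{and}\qquad
\sum_{U\subseteq S\setminus\{e\},\ |U|=m}a_U^S\,\ell^U
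\]
belong to $\mathcal{P}$. Their coefficient vectors lie in $\Lambda$, and reduce modulo two to $\one_S$ and $\one_{S\setminus\{e\}}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
Write $|S|=m+h$, so that $h\ge2k-1$. If $h=2k-1$, then $|S|=D+1<N$. Choose $e\notin S$, and apply Lemma~\ref{lem:odd} to $S\cup\{e\}$ with $j=2k$. This gives $\one_S\in\bar\Lambda$.

Now let $h>2k-1$. We use Lucas's theorem: $\binom pq$ is odd exactly when every binary digit of $q$ is at most the corresponding digit of $p$. Number the binary positions from $0$, and let $s$ be the highest position at which $h$ and $2k-1$ differ. There $h$ has digit $1$ and $2k-1$ has digit $0$. Since $2k-1$ is odd, $s\ge1$. Let $j$ be obtained from $h$ by setting all digits below position $s$ to zero. Then $j$ is even, $2k\le j\le h$, and $\binom hj$ is odd.

The numbers $j-2$ and $2k-2$ have the same digits above position $s$, and both have digit $0$ at positions $s$ and $0$. At positions $1,\dots,s-1$, all digits of $j-2$ are $1$. Hence $\binom{j-2}{2k-2}$ is odd. By Lemma~\ref{lem:odd}, $\one_{S'}\in\bar\Lambda$ for every $S'\subseteq S$ of size $m+j$. Each $m$-subset of $S$ lies in exactly $\binom hj$ such sets. So, over $\mathbb{F}_2$,
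\[
\one_S=\binom hj\one_S=\sum_{S'\subseteq S,\ |S'|=m+j}\one_{S'}\in\bar\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:veronese}]
A subfamily of an independent family is independent, so by Fact~\ref{fact:perturb} we may assume that $\M$ is uniform. Put $m=D-2k+2\ge2$. The hypothesis on $N$ says that $N-m\ge D+1$. In particular $N\ge D+2$, and Lemma~\ref{lem:all} applies.

Fix an $m$-subset $U$ of $\Nn$, and consider
\begin{equation}\label{eq:unit}
\sum_{I\subseteq U}\one_{\Nn\setminus I}.
\end{equation}
Its entry at an $m$-set $U'$ is the number of subsets of $U\setminus U'$, modulo two. This is $1$ if $U'=U$ and $0$ otherwise, so \eqref{eq:unit} is the unit vector at $U$. Each set $\Nn\setminus I$ has at least $N-m\ge D+1$ elements. Hence this unit vector belongs to $\bar\Lambda$.

It follows that there is a square integer matrix of order $\binom Nm$, with rows in $\Lambda$, that is congruent to the identity modulo two. Its determinant is odd, so it is invertible over $\mathbb{R}$. Since $\mathcal{P}$ is a real vector space, every monomial $\ell^U$ with $|U|=m$ belongs to $\mathcal{P}$, as a function on $\Rk(\M)$.

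We show by induction on $|V|$ that $\ell^V\in\mathcal{P}$ whenever $|V|\equiv D\pmod2$. This is known for $|V|\le m$. For larger $V$, choose an $m$-subset $U\subseteq V$ and write $\ell^V=\ell^{V\setminus U}\ell^U$. Replace $\ell^U$ by a combination of monomials $\ell^W$ with $|W|\le m-2$ and $|W|\equiv m\pmod2$. Each resulting monomial is indexed by the symmetric difference of $V\setminus U$ and $W$. This set has at most $|V|-2$ elements, and its size has the parity of $D$. The induction hypothesis applies.

Finally, prescribe arbitrary real values on the chosen representatives. Extend them to a function $f$ on $\{-1,1\}^{\Nn}$ that satisfies $f(-\ell)=(-1)^Df(\ell)$ and is zero outside $\Rk(\M)$. The multilinear expansion of $f$ contains only monomials whose degree has the parity of $D$. So the restriction of $f$ to $\Rk(\M)$ belongs to $\mathcal{P}$. Thus every assignment of values to the representatives is a linear function of $\rho_{m-2}(\ell)=\rho_{D-2k}(\ell)$, which means that these vectors are linearly independent.
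\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:roudneff}]
The set $\Rk(\M)$ is closed under negation. Theorem~\ref{thm:veronese} gives $|\Rk(\M)|/2$ independent vectors in a space whose dimension is $\frac12\Cover(N,D+1-2k)$, by \eqref{eq:dimension}. This is the upper bound. The moment curve attains it, as shown in Section~\ref{sec:examples}. For $k=1$ the hypotheses are $D\ge2$ and $N\ge2D+1$, and the number of complete cells is $|\mathcal{R}_1(\M)|/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:errors}]
Let $\M$ be the oriented matroid of the points. We must count the labellings within Hamming distance $k$ of a tope of $\M$.

Suppose first that $N\le D+1+2k$, so that $\Cover(N,D+1+2k)=2^N$. If $N\le D+1$, every labelling is a tope. Otherwise take a face $X$ with $D$ zeros. For any labelling $\ell$, equation \eqref{eq:fusion} shows that one of $\pm X$ has loss at most $\lfloor(N-D)/2\rfloor\le k$. Filling its zeros with the labels of $\ell$ gives a tope with the same loss. So all $2^N$ labellings are counted.

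Now let $N\ge D+2+2k$. Let $V\subseteq\mathbb{R}^N$ be the space of value vectors of affine functions on the points. The sign vectors of $V^\perp$ are the covectors of the dual oriented matroid $\M^*$. It is uniform of rank $D^*+1$, where $D^*=N-D-2\ge2k$.

Every labelling $\ell$ is a tope of exactly one of $\M$ and $\M^*$. It cannot be a tope of both, by orthogonality. If it is not a tope of $\M$, Gordan's theorem of the alternative gives a nonzero $y\in V^\perp$ with $\ell_iy_i\ge0$ for all $i$. Then $\ell$ is a tope of $\M^*$ by Fact~\ref{fact:uniform}(b).

Consequently, the labellings at distance more than $k$ from every tope of $\M$ are exactly those in $\Rk(\M^*)$. The hypothesis $N\le2(D+k)+1$ is equivalent to $N\ge2(D^*-k)+3$. By Theorem~\ref{thm:main}, the number of remaining labellings is at least
\[
2^N-\Cover(N,N-D-1-2k)=\Cover(N,D+1+2k).
\]
On the moment curve, a labelling within distance $k$ of a tope has at most $D+2k$ sign changes. There are $\Cover(N,D+1+2k)$ labellings with that property, so equality holds.
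\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We first recall a known rank bound \citep{frankl}, with a proof. If $0\le t\le\min(m,N-m)$, then the vectors $\one_{\Nn\setminus I}$ with $|I|\le t$, indexed by $m$-sets, span a space of dimension at least $\binom Nt$ over $\mathbb{F}_2$.

This is clear for $t=0$. For $t=N-m$ the family contains all unit vectors, and for $t=m$ it spans them by \eqref{eq:unit}. In the remaining cases, fix an element $e$ and project onto the coordinates $U$ that contain $e$. The vectors with $e\notin I$ project to the family with parameters $(N-1,m-1,t)$. The vectors with $e\in I$ project to zero, and on the other coordinates they form the family with parameters $(N-1,m,t-1)$. By induction on $N$, the dimension is at least $\binom{N-1}{t}+\binom{N-1}{t-1}=\binom Nt$.

Now assume, by Fact~\ref{fact:perturb}, that $\M$ is uniform. Take $k=1$, $m=D$ and $t=N-D-1$, so that $t\le\min(D,N-D)$. By Lemma~\ref{lem:all} and the rank bound, $\Lambda$ contains $\binom N{D+1}$ vectors that are independent modulo two, and hence independent over $\mathbb{R}$. On $\mathcal{R}_1(\M)$, the space $\mathcal{P}$ and the monomials of degree $D$ therefore span a space of dimension at most
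\[
\sum_{i=0}^{D-2}\binom{N-1}{i}+\binom ND-\binom N{D+1}.
\]
By \eqref{eq:parity} with $I=\emptyset$, this space also contains every monomial of degree $D+2,D+4,\dots$. So it contains every function $f$ on $\mathcal{R}_1(\M)$ with $f(-\ell)=(-1)^Df(\ell)$. These functions form a space of dimension $|\mathcal{R}_1(\M)|/2$, which is the number of complete cells.
\end{proof}

\end{document}
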